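# Sharp smoothing limits of local relaxation for solving non-staggered Stokes flow by multigrid method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stokes equations in two and three dimensions are discretized on an infinite non-staggered grid with the stabilization term $-ch^2\Delta_hp$, and standard coarsening is used. Zhu and Zhang tuned one two-color distributive relaxation for the 2D system. Here the optimization runs over all relaxations with periodic coefficients whose error propagation stencil has $\ell^1$-radius $r$. The smallest possible norm on the high frequencies is shown to lie between $e^{-r\kappa(c)}$ and $Ke^{-r\kappa(c)}$. The constant $K$ is independent of $r$ and $h$ and stays bounded as $c\to0$. The exponent is explicit, and in 2D

$$\cosh\kappa(c)=\min\Big\{\sqrt{1+8c},\ \frac{100c+7}{60c-1+2\sqrt{32c+9}}\Big\}.$$

It changes branch at a threshold $c_*$, which is about $0.128$ in 2D and $0.129$ in 3D. The same bounds hold for the best spectral smoothing factor of one-color relaxations for all $c>0$, and of two-color relaxations for $c\le c_*$. The upper bound comes from an explicit distributive relaxation that amplifies no frequency. For every $c>0$, polynomial acceleration of distributive Jacobi relaxation has a strictly smaller exponent.

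## 1. Introduction

The efficiency of a multigrid method [1,2] depends on how well its relaxation removes oscillatory errors. We study this question for Stokes flow in dimension $d\in\{2,3\}$,

$$-\Delta\vec u+\nabla p=\vec f,\qquad \nabla\cdot\vec u=0. \tag{1}$$

On a non-staggered grid, central differences do not detect checkerboard pressures. The usual remedy adds $-ch^2\Delta_hp$ to the continuity equation, often with $c=1/16$ or $c=1/8$. The resulting system can be smoothed by the distributive relaxation of Brandt and Dinar [3].

Local Fourier analysis (LFA) has been used to optimize many such relaxations. Zhu and Zhang [4] treated two-color distributive Jacobi relaxation for the 2D system and studied the zone of $c$ in which it smooths well. He and MacLachlan [5] optimized block relaxations for stabilized finite elements, and He [6] optimized mass-based relaxations on staggered grids. For the Laplacian, He, Liu and Wang [7] found the best symmetric 9-point approximate inverse in 2D and the best symmetric 7-point one in 3D. Wider stencils arise in polynomial smoothers [8] and in Saye's cascading smoothers [9]. These works optimize within a chosen family or a fixed small stencil. We know of no earlier determination of the optimum over all local relaxations for the stabilized system.

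In this paper, that optimum is determined up to a factor independent of the stencil radius, for every $c>0$ (Theorem 8). Any periodic coloring, weights and coupling of velocity and pressure are allowed when smoothing is measured in norm. For the spectral smoothing factor, the result covers one color for all $c$, and two colors for $c\le c_*$, a range that includes both customary values of $c$. In 2D this gives a necessary condition and a nearly matching sufficient condition on the parameter zone within that range (Corollary 9).

The proofs draw on approximation theory. Complex singularities govern polynomial approximation by the Bernstein–Walsh theory, and Bos and Levenberg [10] computed $n$th-root rates for reciprocals of certain quadratics on a cube. The use of Chebyshev polynomials between parallel supporting hyperplanes goes back to Rivlin and Shapiro [11]; see also [12]. Our representation of the inverse pressure symbol is a case of M. Riesz's formula for the Lorentz cone; see [13]. The new observations are that the pressure symbol has this Lorentz form, and that two segments of the nonconvex high-frequency set decide the optimum. They lead to bounds whose ratio stays bounded even as the discretization loses stability.

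## 2. Discrete Stokes flow and local relaxation

### 2.1 The discrete system

Let $\Delta_h$ be the $(2d+1)$-point Laplacian and $\nabla_h$ the column of central first differences. The stabilized operator and the distributive operator are

$$L=\begin{pmatrix}-\Delta_hI_d&\nabla_h\\ \nabla_h^T&-ch^2\Delta_h\end{pmatrix},\qquad C=\begin{pmatrix}I_d&-\nabla_h\\0&-\Delta_h\end{pmatrix},\qquad c>0. \tag{2}$$

Here $\nabla_h^T$ is the row of the same differences. We use the unknowns $(\vec u,hp)$ and multiply the momentum and continuity equations by $h^2$ and $h$. This reduces the problem to $h=1$. From now on the grid is $\mathbb Z^d$, and $\|\cdot\|$ is the $\ell^2$ operator norm.

For a Fourier mode $e^{i\theta\cdot k}$, put $x=\cos\theta=(\cos\theta_1,\dots,\cos\theta_d)$. For a polynomial $f$, let $f(X)$ be the scalar operator with symbol $f(x)$. Degrees always mean total degrees. Define

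$$A(x)=2\sum_{j=1}^d(1-x_j),\qquad D(x)=cA(x)^2+d-|x|^2. \tag{3}$$

Then $A(X)=-\Delta_h$, and $D(X)=c\Delta_h^2-\nabla_h^T\nabla_h$ is the pressure operator of [4]. Omitting the argument $X$, we have

$$LC=\begin{pmatrix}AI_d&0\\ \nabla_h^T&D\end{pmatrix}. \tag{4}$$

Hence the symbol of $L$ satisfies $\det\tilde L(\theta)=A(x)^{d-1}D(x)$, also for complex $\theta$. Direct multiplication gives

$$N:=C\begin{pmatrix}DI_d&0\\-\nabla_h^T&A\end{pmatrix}=\begin{pmatrix}DI_d+\nabla_h\nabla_h^T&-A\nabla_h\\-A\nabla_h^T&A^2\end{pmatrix},\qquad NL=AD\,I. \tag{5}$$

### 2.2 Local relaxations and smoothing factors

An operator $M$ has *radius* $m$ if

$$(Mg)(k)=\sum_{|l|_1\le m}M_l(k)\,g(k+l),$$

where the matrices $M_l(k)$ are periodic in each coordinate of $k$, with any period. Thus $L$ has radius 1, $N$ has radius 2, and $f(X)$ has radius $\deg f$. A *relaxation of radius* $r\ge1$ is an error propagation operator

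$$S=I-ML,\qquad M\text{ of radius }r-1. \tag{6}$$

It is *one-color* if the $M_l(k)$ are constant. It is *two-color* if they depend only on the parity of $k_1+\dots+k_d$, so one color is a special case of two.

A product of relaxations is a relaxation, and the radii add. The class therefore contains any finite sequence of weighted multicolor distributive, collective or Vanka sweeps. It excludes lexicographic and line relaxations, whose stencils on the infinite grid are unbounded.

Write $\mathbf 1=(1,\dots,1)$ and

$$B=[-1,1]^d,\qquad H=\{x\in B:\min_jx_j\le0\},\qquad P=\{x\in B:A(x)\ge2\}. \tag{7}$$

Then $H\subset P\subset B$. Under standard coarsening, $\theta$ is a *high* frequency if $\cos\theta\in H$. Let $Q$ be the orthogonal projection onto the high frequencies. The *norm smoothing factor* is

$$\nu(S)=\|QSQ\|. \tag{8}$$

For a two-color relaxation, write $M=M'+(-1)^{k_1+\dots+k_d}M''$, where $M'$ and $M''$ have constant coefficients. With $\theta'=\theta+\pi\mathbf 1$, the representation of $S$ on the modes $\theta,\theta'$ is

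$$\widehat S(\theta)=I-\begin{pmatrix}\tilde M'(\theta)&\tilde M''(\theta')\\ \tilde M''(\theta)&\tilde M'(\theta')\end{pmatrix}\begin{pmatrix}\tilde L(\theta)&0\\0&\tilde L(\theta')\end{pmatrix}. \tag{9}$$

Let $\widehat Q(\theta)$ retain the high members of this pair, and let spr denote the spectral radius. The usual *spectral smoothing factor* [1,2] is

$$\rho(S)=\sup_{\theta\in\mathbb R^d}\operatorname{spr}\big(\widehat Q(\theta)\widehat S(\theta)\big). \tag{10}$$

For one color, this is the maximum of $\operatorname{spr}\tilde S(\theta)$ over the high frequencies, so $\rho(S)\le\nu(S)$.

## 3. Fourier analysis of local relaxation

### 3.1 Two critical lines

Consider the lines

$$\gamma_1(s)=(s,\dots,s,-s),\qquad \gamma_2(s)=\Big(s,\dots,s,\frac{s-1}2\Big). \tag{11}$$

Both map $[-1,1]$ into $H$. Put $w_\infty=(2d+1)/(2d-1)$. For $1<s<w_\infty$, the numbers

$$A(\gamma_1(s))=2\big(d-(d-2)s\big),\qquad A(\gamma_2(s))=2d+1-(2d-1)s$$

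are positive, and

$$D(\gamma_i(s))=A(\gamma_i(s))^2\,\big(c-c_i(s)\big), \tag{12}$$

where

$$c_1(s)=\frac{d(s^2-1)}{4(d-(d-2)s)^2},\qquad c_2(s)=\frac{\big((4d-3)s-(4d-1)\big)(s+1)}{4(2d+1-(2d-1)s)^2}.$$

**Proposition 1** For every $c>0$ there is a unique $w=w(c)\in(1,w_\infty)$ with

$$c=\max\{c_1(w),c_2(w)\}. \tag{13}$$

As $c$ runs through $(0,\infty)$, $w$ increases from $1$ to $w_\infty$. There is a number $c_*>1/8$, depending on $d$, such that $c=c_1(w)$ exactly when $c\le c_*$.

Proof. The function $c_1$ increases strictly from $0$. Moreover,

$$\frac{c_2(s)}{c_1(s)}=\frac1d\Big(4d-3-\frac2{s-1}\Big)\Big(\frac{d-(d-2)s}{2d+1-(2d-1)s}\Big)^2 .$$

Both expressions in large parentheses increase strictly, and the second is positive. The ratio is therefore nonpositive up to $s=(4d-1)/(4d-3)$, and then increases strictly to infinity. So $\max\{c_1,c_2\}=c_1\max\{1,c_2/c_1\}$ increases continuously and strictly from $0$ to infinity, and $c_1=c_2$ at a single point $s_*$. Put $c_*=c_1(s_*)$.

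Substitution gives $c_2(s)<1/8<c_1(s)$ at $s=1.42$ for $d=2$, and at $s=1.235$ for $d=3$. Hence $c_*>1/8$. □

Numerically, $c_*\approx0.1280$ for $d=2$ and $c_*\approx0.1293$ for $d=3$. We define

$$\kappa=\kappa(c)=\operatorname{arccosh}w(c),\qquad \kappa_\infty=\operatorname{arccosh}w_\infty, \tag{14}$$

so that $0<\kappa<\kappa_\infty\le\ln3$. For $d=2$, solving the two quadratics in (13) gives the formula in the abstract.

### 3.2 Lower bound for the smoothing factor

We use Bernstein's classical inequality: a complex polynomial $f$ of degree at most $m$ satisfies $|f(\cosh t)|\le e^{mt}\max_{[-1,1]}|f|$ for $t\ge0$. The next statement transfers it to spectral radii. It is related to Vesentini's subharmonicity theorem [14], but has a short direct proof.

**Proposition 2** Let $Z(\theta)=\sum_{|l|_1\le r}Z_le^{il\cdot\theta}$ be a $q\times q$ matrix function, and let $\gamma:\mathbb R\to\mathbb R^d$ be affine with $\gamma([-1,1])\subset B$. Suppose that

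- $\operatorname{spr}Z(\theta)\le\mu$ for all real $\theta$ with $\cos\theta\in\gamma([-1,1])$, and
- $Z(\theta^*)$ has the eigenvalue 1 for some $\theta^*\in\mathbb C^d$ with $\cos\theta^*=\gamma(w)$.

Then $\mu\ge e^{-r\kappa}$.

Proof. For $n\ge1$, the trigonometric polynomial

$$\sum_{\varepsilon\in\{\pm1\}^d}\operatorname{tr}\big(Z(\varepsilon_1\theta_1,\dots,\varepsilon_d\theta_d)^n\big)$$

is even in each variable. It therefore equals $f_n(\cos\theta)$ for a polynomial $f_n$ of degree at most $nr$. Since $|f_n\circ\gamma|\le2^dq\mu^n$ on $[-1,1]$, Bernstein's inequality gives

$$\Big|\sum_i\lambda_i^n\Big|=|f_n(\gamma(w))|\le2^dq\,(\mu e^{r\kappa})^n .$$

Here the $\lambda_i$ are the eigenvalues, with multiplicity, of the $2^d$ matrices obtained from $Z(\theta^*)$ by changing signs in $\theta^*$.

The generating function of these power sums is $\sum_i\lambda_i\zeta/(1-\lambda_i\zeta)$. It has a pole at $\zeta=1$, because the terms with $\lambda_i=1$ cannot cancel. Its radius of convergence is thus at most 1, which forces $\mu e^{r\kappa}\ge1$. □

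**Theorem 3** Let $d\in\{2,3\}$ and $c>0$, and let $S$ be a relaxation of radius $r$.

(i) If $S$ is one-color, then $\rho(S)\ge e^{-r\kappa}$.

(ii) For any period, $\nu(S)\ge e^{-r\kappa}$.

(iii) If $S$ is two-color and $c\le c_*$, then $\rho(S)\ge e^{-r\kappa}$.

(iv) If $S$ is two-color and $c$ is arbitrary, then $\rho(S^n)^{1/n}\ge e^{-r\kappa}$ for all $n$ beyond a threshold depending on $S$ and $c$.

Proof. (i) By (12) and (13), $D(\gamma_i(w))=0$ for $i=1$ or $i=2$. Choose a complex $\theta^*$ with $\cos\theta^*=\gamma_i(w)$. Then $\tilde L(\theta^*)$ has a nonzero null vector, and by (6) this vector is fixed by $\tilde S(\theta^*)$. Since $\gamma_i([-1,1])\subset H$, Proposition 2 applies with $Z=\tilde S$ and $\mu=\rho(S)$.

(ii) Conjugate $S$ by each grid translation in one period cell, and let $\overline S$ be the average. Translations are unitary and commute with $L$ and $Q$. So $\overline S$ is a one-color relaxation of radius $r$, and

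$$\nu(S)\ge\nu(\overline S)\ge\rho(\overline S)\ge e^{-r\kappa}.$$

(iii) Now $D(\gamma_1(w))=0$, so the matrix (9) has the eigenvalue 1 when $\cos\theta^*=\gamma_1(w)$. If $\cos\theta=\gamma_1(s)$ with $|s|\le1$, then $\cos\theta'=\gamma_1(-s)$. Both frequencies are high, so $\widehat Q(\theta)=I$. Proposition 2 applies with $Z=\widehat S$ and $\mu=\rho(S)$.

(iv) Let $\Theta$ be the compact set of $\theta\in[-\pi,\pi]^d$ for which both $\theta$ and $\theta'$ are high. Put $\mu_0=\max_\Theta\operatorname{spr}\widehat S$. Since $\rho(S^n)\ge\mu_0^n$, we may assume that $\mu_0<\mu_1<e^{-r\kappa}$ for some $\mu_1$. Integrating the resolvent over $|\zeta|=\mu_1$ gives $\|\widehat S(\theta)^n\|\le C_1\mu_1^n$ on $\Theta$, with $C_1$ independent of $n$.

The symbol of the average $\overline{S^n}$ is the upper left block of $\widehat S(\theta)^n$. On $\Theta$, its spectral radius is at most $C_1\mu_1^n$. At every other high frequency, $\widehat Q$ retains only the first mode, so its spectral radius is at most $\rho(S^n)$. Part (i), applied to $\overline{S^n}$, yields

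$$e^{-nr\kappa}\le\max\{C_1\mu_1^n,\ \rho(S^n)\}.$$

For large $n$ the first entry is smaller than the left side. □

## 4. Smoothing analysis of an optimal distributive relaxation

### 4.1 Integral representation of the pressure symbol

We first show that a few lines locate the extreme values of every affine function. Let $\Gamma$ consist of the lines $\gamma(s)=s\varepsilon$ with $\varepsilon\in\{\pm1\}^d\setminus\{\mathbf 1\}$, together with the $d$ coordinate permutations of $\gamma_2$. It has at most 10 members.

**Proposition 4** (i) Every $\gamma\in\Gamma$ satisfies $A(\gamma(w))>0$ and $D(\gamma(w))\ge0$.

(ii) For every real affine function $\ell$ there is $\gamma\in\Gamma$ with $\ell(\gamma(1))=\min_P\ell$ and $\ell(\gamma(-1))=\max_B\ell$.

Proof. (i) For $\gamma_1$ and the permutations of $\gamma_2$, use (12) and (13). For any sign vector $\varepsilon\ne\mathbf 1$, we have $A(w\varepsilon)\ge A(\gamma_1(w))>0$ and $|w\varepsilon|=|\gamma_1(w)|$. Hence $D(w\varepsilon)\ge D(\gamma_1(w))\ge0$.

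(ii) Write $\ell(x)=\ell(0)+\sum_j\alpha_jx_j$. Suppose first that some $\alpha_j\ge0$. Set $\varepsilon_j=-1$ where $\alpha_j\ge0$, and $\varepsilon_j=1$ elsewhere. Then $\varepsilon\ne\mathbf 1$, so $\varepsilon\in P$. This point minimizes $\ell$ on $B$, and $-\varepsilon$ maximizes it.

If all $\alpha_j<0$, then $-\mathbf 1$ maximizes $\ell$ on $B$. On $P$ we have $\sum_j(1-x_j)\ge1$, so

$$\ell(x)-\ell(\mathbf 1)=\sum_j|\alpha_j|(1-x_j)\ge\min_j|\alpha_j| .$$

Equality holds at a permutation of $\gamma_2(1)=(1,\dots,1,0)$. □

Next we write $D$ as a Lorentz form. Define the affine functions

$$a=\frac A2,\qquad v=x-\Big(1-\frac ad\Big)\mathbf 1,\qquad \tau=1+\Big(1+4c-\frac1d\Big)\frac a2,\qquad b=(\tau-a,\ v).$$

Since $v\perp\mathbf 1$, we may regard $b$ as a vector in $\mathbb R\times\mathbf 1^\perp\cong\mathbb R^d\subseteq\mathbb R^3$. From $d-|x|^2=2a-a^2/d-|v|^2$ we obtain

$$D=2a+\Big(4c-\frac1d\Big)a^2-|v|^2=\tau^2-|b|^2. \tag{15}$$

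Consequently,

$$A(x)\ge0\ \text{ and }\ D(x)\ge0\quad\Longrightarrow\quad\tau(x)\ge\max\{1,|b(x)|\}. \tag{16}$$

On $B$ we have $D\ge cA^2$ and $\tau\le\tau_1:=d(1+4c)$. In particular, $D>0$ on $B\setminus\{\mathbf 1\}$ and $D\ge4c$ on $P$.

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^3$. For $\xi$ on this sphere, put

$$\ell_\xi(x)=\tau(x)+\xi\cdot b(x).$$

The component of $\xi$ in any fixed direction is uniformly distributed on $[-1,1]$. Thus, for $x\in B\setminus\{\mathbf 1\}$,

$$\int\frac{d\sigma(\xi)}{\ell_\xi(x)^2}=\frac12\int_{-1}^1\frac{dy}{(\tau+|b|y)^2}=\frac1{D(x)}. \tag{17}$$

So $d\sigma_x=D(x)\,\ell_\xi(x)^{-2}\,d\sigma$ is a probability measure.

The function $\ell_\xi$ is nonconstant unless the $\mathbf 1^\perp$-component of $\xi$ vanishes. We discard this null set. With $\ell^-=\min_P\ell_\xi>0$ and $\ell^+=\max_B\ell_\xi\le2\tau_1$, define

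$$W_\xi=\cosh\kappa_\xi=\frac{\ell^++\ell^-}{\ell^+-\ell^-},\qquad s_\xi(x)=W_\xi-\frac{2\ell_\xi(x)}{\ell^+-\ell^-}, \tag{18}$$

where $\kappa_\xi>0$. The affine function $s_\xi$ maps $P$ into $[-1,1]$ and $B$ into $[-1,W_\xi]$.

**Proposition 5** We have $\kappa_\xi\ge\kappa$. Moreover, for $x\in P$ and $n\ge1$,

$$\int e^{-n\kappa_\xi}\,d\sigma_x(\xi)\le\frac{K_0}{n\kappa}\,e^{-n\kappa},\qquad K_0=270\,\tau_1^3. \tag{19}$$

Proof. Choose $\gamma\in\Gamma$ for $\ell_\xi$ by Proposition 4(ii). Then $s_\xi(\gamma(\pm1))=\pm1$, so $s_\xi(\gamma(w))=w$. Proposition 4(i) and (16) give $\ell_\xi(\gamma(w))\ge0$. Therefore

$$W_\xi-w=\frac{2\ell_\xi(\gamma(w))}{\ell^+-\ell^-}\ge\frac{\ell_\xi(\gamma(w))}{\tau_1}\ge0, \tag{20}$$

which proves the first claim.

For each fixed $\gamma\in\Gamma$, we have $\ell_\xi(\gamma(w))=\tau+|b|y$, where $\tau$ and $b$ are evaluated at $\gamma(w)$ and $y$ is uniform on $[-1,1]$. By (16), this is at least $(1+y)/2$. Hence $\sigma\{\ell_\xi(\gamma(w))\le t\}\le t$ for $t\ge0$. Using (20) and summing over $\Gamma$, we get

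$$\sigma\{W_\xi\le w+\delta\}\le10\,\tau_1\delta\qquad(\delta\ge0).$$

For $x\in P$ we have $\ell_\xi(x)\ge\tau-|b|\ge D(x)/(2\tau_1)$. So the density of $\sigma_x$ is at most $4\tau_1^2/D(x)\le\tau_1^2/c$. Also, $c\ge c_1(w)\ge(w^2-1)/8=\tfrac18\sinh^2\kappa$.

For $0\le t\le\kappa$ we have $\cosh(\kappa+t)-w\le t\sinh2\kappa=2tw\sinh\kappa$. Since $w<5/3$, these estimates give

$$\sigma_x\{\kappa_\xi\le\kappa+t\}\le\frac{20\,\tau_1^3\,tw\sinh\kappa}{c}\le\frac{160\,\tau_1^3\,tw}{\sinh\kappa}\le\frac{K_0t}{\kappa}.$$

The final bound also holds for $t>\kappa$, because $K_0>1$. Finally,

$$\int e^{-n(\kappa_\xi-\kappa)}d\sigma_x=\int_0^\infty ne^{-nt}\,\sigma_x\{\kappa_\xi\le\kappa+t\}\,dt\le\frac{K_0}{n\kappa}.\qquad\square$$

### 4.2 Smoothing of the pressure operator

We approximate the integrand of (17) by polynomials in the single variable $s_\xi$. Let $T_n$ be the Chebyshev polynomial of the first kind.

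**Proposition 6** Let $W>1$ and $1\le n<m$. There is a real polynomial $\Phi_W$ of degree at most $m$, depending continuously on $W$, such that $\Phi_W(W)=1$, $\Phi_W'(W)=0$, $\Phi_W$ is nondecreasing on $[1,W]$, and

$$\max_{[-1,1]}|\Phi_W|\le\frac{m+n}{m-n}\cdot\frac1{T_n(W)}. \tag{21}$$

Proof. Put $t_k=T_k/T_k(W)$ and $W=\cosh\eta$ with $\eta>0$. Then $t_k'(W)=k\tanh(k\eta)/\sinh\eta$, so $t_m'(W)/t_n'(W)\ge m/n$. Define

$$\Phi_W=(1+\lambda)t_n-\lambda t_m,\qquad \lambda=\frac{t_n'(W)}{t_m'(W)-t_n'(W)}\in\Big(0,\frac n{m-n}\Big].$$

The two conditions at $W$ hold by construction. On $[-1,1]$ we have $|\Phi_W|\le(1+2\lambda)/T_n(W)$, which gives (21).

At $s=\cosh y$ with $y>0$, the ratio $t_m'/t_n'$ is a positive multiple of $\sinh(my)/\sinh(ny)$, which increases with $y$. Thus $\Phi_W'/t_n'$ decreases on $[1,W]$ and vanishes at $W$. It follows that $\Phi_W'\ge0$ there. □

**Theorem 7** For every $m\ge0$ there is a real polynomial $E_m$ of degree at most $m$ such that $D$ divides $1-E_m$ and

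$$\max_B|E_m|\le1,\qquad \max_P|E_m|\le K_1e^{-m\kappa},\qquad K_1=54K_0. \tag{22}$$

Proof. Let $J=\lceil1/\kappa\rceil$. Then $J\kappa\ge1$ and $e^{J\kappa}\le e^{1+\kappa}<9$. If $m<4J$, take $E_m=1$. This satisfies (22), because $e^{m\kappa}<9^4<K_1$.

If $m\ge4J$, use Proposition 6 with $n=m-J$, and define

$$E_m(x)=1-D(x)\int\frac{1-\Phi_{W_\xi}(s_\xi(x))}{\ell_\xi(x)^2}\,d\sigma(\xi). \tag{23}$$

The polynomial $1-\Phi_{W_\xi}$ has a zero of order at least two at $W_\xi$. By (18), the integrand is therefore a polynomial in $x$ of degree at most $m-2$. It is bounded on $P$ uniformly in $\xi$, and $P$ has interior points, so its coefficients are bounded in $\xi$. Hence $E_m$ is a polynomial of degree at most $m$, and $D$ divides $1-E_m$.

We have $E_m(\mathbf 1)=1$. At every other point of $B$, (17) gives

$$E_m(x)=\int\Phi_{W_\xi}(s_\xi(x))\,d\sigma_x(\xi). \tag{24}$$

Since $n\ge3J$, we have $n\kappa\ge3$ and $(m+n)/(m-n)=1+2n/J\le3n\kappa$. Using $\kappa_\xi\ge\kappa$, we find

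$$\max_{[-1,1]}|\Phi_{W_\xi}|\le\frac{3n\kappa}{\cosh n\kappa_\xi}\le\frac{3n\kappa}{\cosh n\kappa}\le\frac9{\cosh3}<1. \tag{25}$$

By monotonicity on $[1,W_\xi]$, it follows that $|\Phi_{W_\xi}|\le1$ on $[-1,W_\xi]$. Then (24) gives $|E_m|\le1$ on $B$.

For $x\in P$, we combine (24), the first inequality of (25), and (19):

$$|E_m(x)|\le6n\kappa\int e^{-n\kappa_\xi}d\sigma_x\le6K_0e^{-n\kappa}\le54K_0e^{-m\kappa}.\qquad\square$$

### 4.3 Optimal smoothing factor of the Stokes system

Let $\nu_r(c)$ be the infimum of $\nu(S)$ over all relaxations of radius $r$. Let $\rho_r^{(1)}(c)$ and $\rho_r^{(2)}(c)$ be the infima of $\rho(S)$ over the one-color and the two-color relaxations of radius $r$. Put

$$K(c)=2+\frac{12K_1}{1-e^{\kappa-\kappa_\infty}}. \tag{26}$$

This function increases with $c$, so it is bounded on every interval $(0,c_0]$.

**Theorem 8** Let $d\in\{2,3\}$, $c>0$ and $r\ge1$. There is a one-color distributive relaxation $S$ of radius $r$ with

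$$\|S\|\le1,\qquad \rho(S)=\nu(S)\le K(c)\,e^{-r\kappa(c)}.$$

Consequently,

$$e^{-r\kappa(c)}\le\nu_r(c)\le K(c)\,e^{-r\kappa(c)}. \tag{27}$$

The same two bounds hold for $\rho_r^{(1)}(c)$. If $c\le c_*$, they also hold for $\rho_r^{(2)}(c)$.

Proof. We combine Theorem 7 with Chebyshev smoothing of the Laplacian in such a way that the total degree remains $r$. Put

$$y(x)=\frac{2d+1-A(x)}{2d-1},\qquad q_k(x)=\frac{T_k(y(x))}{T_k(w_\infty)}.$$

Then $q_0=1$, and $A$ divides $1-q_k$. Define

$$R=q_r+\sum_{k=1}^r(q_{k-1}-q_k)E_{r-k}. \tag{28}$$

This polynomial has degree at most $r$, and

$$1-R=\sum_{k=1}^r(q_{k-1}-q_k)(1-E_{r-k}).$$

In each term, $A$ divides the first factor and $D$ divides the second. So $1-R=ADf$ with $\deg f\le r-3$, where $f=0$ if $r<3$.

Take $M=f(X)N$. It has radius $r-1$. By (5), it is the distributive operator $C$ times a block triangular operator, and

$$S=I-ML=R(X)\,I.$$

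Therefore $\|S\|=\max_B|R|$ and $\rho(S)=\nu(S)=\max_H|R|$.

On $P$ we have $|y|\le1$, so $|q_k|\le2e^{-k\kappa_\infty}$. Using (22) and $e^\kappa<3$, we obtain

$$\max_P|R|\le2e^{-r\kappa_\infty}+4K_1e^{-(r-1)\kappa}\sum_{k=1}^re^{-(k-1)(\kappa_\infty-\kappa)}\le K(c)\,e^{-r\kappa}.$$

On $B\setminus P$ we have $y=\cosh\eta$ with $0<\eta\le\kappa_\infty$. The numbers $q_k=\cosh(k\eta)/\cosh(k\kappa_\infty)$ are then positive and nonincreasing in $k$. So (28) is a convex combination of $1$ and the values $E_{r-k}(x)$, and $|R|\le1$ there.

This proves the first assertion when $K(c)e^{-r\kappa}\le1$. Otherwise $M=0$ suffices. The lower bounds are given by Theorem 3. □

**Corollary 9** Let $d=2$, $0<c\le c_*$ and $0<\mu<1$, and let $K_*=K(c_*)$, an absolute constant. A two-color relaxation of radius $r$ with $\rho(S)\le\mu$ exists only if

$$c\ge\frac18\sinh^2\frac{\ln(1/\mu)}r,$$

and it does exist if

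$$c\ge\frac18\sinh^2\frac{\ln(K_*/\mu)}r .$$

The same holds for arbitrary periods, with $\nu$ in place of $\rho$.

Proof. In this range, (13) reads $\sinh^2\kappa=8c$, and $K(c)\le K_*$. Apply Theorems 3 and 8. □

### 4.4 Comparison with two-color and polynomial smoothing

The supremum in (10) includes pairs in which both frequencies are high. The calculation in [4] uses only pairs containing a low frequency, and obtains $25/217$ at $c=1/8$. The omitted pairs change the answer.

Indeed, for $d=2$ and $x=\gamma_1(s)$, we have $D(x)=D(-x)=16c+2-2s^2$. The two Jacobi symbols in [4, Eq. (38)] then coincide. The pressure sweep with one-stage weight $\omega$ acts as the scalar $1-\omega D/(20c+1)$. Since $D$ ranges over $[16c,16c+2]$ on this segment, its factor in the sense of (10) is at least $1/(1+16c)$ for every $\omega$. At $c=1/8$ this is $1/3$.

By the same calculation, repeating that sweep requires at least $\ln(1/\mu)/(16c)$ repetitions to reach the factor $\mu$. For $c\le c_*$, Corollary 9 shows that the least sufficient radius is $(\ln(1/\mu)+O(1))/\operatorname{arcsinh}\sqrt{8c}$.

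A square-root gain of this kind is also expected from Chebyshev acceleration of distributive Jacobi relaxation. The pressure block of that method is a polynomial in $D(X)$, and degree $n$ corresponds to radius $2n$. Such polynomials never reach the optimal exponent.

**Proposition 10** For $d\in\{2,3\}$ and every $c>0$, there is $\kappa'<\kappa(c)$ such that every polynomial $g$ of degree at most $n$ with $g(0)=1$ satisfies $\max_H|g(D)|\ge e^{-2n\kappa'}$.

Proof. The set $H$ is compact and connected, so $D(H)=[D_-,D_+]$ with $0<D_-<D_+$. Define $\kappa'>0$ by

$$\cosh2\kappa'=\frac{D_++D_-}{D_+-D_-}.$$

Bernstein's inequality on $[D_-,D_+]$ gives the stated bound. It remains to prove that $\kappa'<\kappa$.

Choose $i$ with $D(\gamma_i(w))=0$, and put $Y(s)=\big(D_++D_--2D(\gamma_i(s))\big)/(D_+-D_-)$. Then $\deg Y\le2$ and $|Y|\le1$ on $[-1,1]$. Interpolation at $1,-1,0$ gives

$$\cosh2\kappa'=Y(w)=\frac{w^2+w}2\,Y(1)+\frac{w^2-w}2\,Y(-1)-(w^2-1)\,Y(0)\le2w^2-1=\cosh2\kappa .$$

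Equality requires $Y(0)=-1$, that is, $D(\gamma_i(0))=D_+$. At $\gamma_i(0)$, however, $x_1=0$ and $\partial D/\partial x_1=-4cA<0$. Decreasing $x_1$ slightly keeps the point in $H$ and increases $D$. So equality is impossible. □

For $d=2$ and $c\ge1/16$, the endpoints are $D_-=\min\{16c,4c+1\}$ and $D_+=64c$. To see this, note that $2a+(4c-\frac12)a^2$ in (15) increases on $0\le a\le4$. For $a\ge2$ we have $D\ge16c$. For $1\le a\le2$ we have $D\ge a(2+(4c-1)a)$, which is log-concave and so is smallest at an endpoint. The values are attained at $(1,-1)$, $(1,0)$ and $(-1,-1)$. Table 1 lists the resulting rates.

Table 1. Asymptotic smoothing factor per unit of radius

| $c$ | $1/16$ | $1/8$ | $1/4$ | $1$ | $c\to\infty$ |
|---|---|---|---|---|---|
| 2D, polynomials in $D$: $e^{-\kappa'}$ | 0.577 | 0.629 | 0.691 | 0.750 | 0.775 |
| 2D, optimum: $e^{-\kappa}$ | 0.518 | 0.414 | 0.404 | 0.385 | 0.333 |
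| 3D, optimum: $e^{-\kappa}$ | 0.597 | 0.512 | 0.500 | 0.478 | 0.420 |

## 5. Conclusion

For stabilized non-staggered Stokes flow in 2D and 3D, the best norm smoothing factor of a periodic relaxation of radius $r$ is $e^{-r\kappa(c)}$, up to a factor that is bounded when $c$ is bounded. One color already attains the optimal exponent. For $c\le c_*$, the exponent is decided by the line $\gamma_1$, which joins two checkerboard modes and on which the two colors decouple in the pressure equation. Beyond $c_*$, it is decided by $\gamma_2$. In 2D, raising $c$ from $1/16$ to $1/8$ improves the optimal rate from $0.518$ to $0.414$, while doubling it again only reaches $0.404$.

The results concern smoothing on the infinite grid, and do not address boundary effects or two-grid convergence. The radius measures how far information travels rather than the arithmetic work, and the constant $K(c)$ is large and has not been optimized. For two colors and $c>c_*$, the sharp spectral lower bound is proved only for sufficiently many repetitions of a fixed relaxation. Whether it holds for a single application remains open.
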